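# A Domain-Free Derandomization of Statistical Query Algorithms for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether randomness helps statistical query algorithms. The learner knows a bounded loss and a convex family of data distributions, such as the family of all distributions. It sees the data only through approximate expectations and seeks a decision with small excess risk. Our main result is a derandomization whose cost depends on neither the data domain nor the decision set. If a randomized algorithm reaches excess risk $\alpha$ with $q$ queries of tolerance $\tau$, then a deterministic algorithm reaches excess risk $2\alpha+6\tau$ with $\tilde O(q^3/\tau^4)$ queries of tolerance $\tau/200$. It outputs a mixture of decisions, or a single decision when the loss is convex. The factor $2$ is optimal, and a nearly quadratic increase in the number of queries is unavoidable. The proof characterizes both deterministic and randomized query complexity, up to polynomials, by a statistical dimension and the maximin volume. For improper PAC learning, in contrast, every concept class has deterministic query complexity at least logarithmic in its number of distinct points at constant tolerance.

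**Keywords:** Learning Theory, Statistical Queries, Stochastic Optimization, Derandomization

## 1. Introduction

The statistical query (SQ) model (Kearns, 1998) describes algorithms that use data only to estimate expectations. The learner submits a bounded function and receives its mean up to a small error. The model is a standard framework for noise-tolerant learning (Blum et al., 1994), local privacy (Kasiviswanathan et al., 2011), convex optimization (Feldman, Guzmán and Vempala, 2017) and average-case hardness (Feldman et al., 2017). It comes in a deterministic and a randomized version, and we compare the two.

Randomness lets a learner probe a huge domain with few queries. Suppose that one unknown item in a catalogue is marked, and we want a rule that accepts it while rejecting most other traffic. A few random subsets of the catalogue will include such a rule, however large the catalogue is. A deterministic learner has no such shortcut. On the other hand, its guarantee needs no trusted or hidden coins. This distinction matters, for example, when the execution of an SQ algorithm is to be certified to others (Ngo and Kim, 2026).

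We work with general *stochastic optimization*. There is a data domain $Z$, a decision set $W$, a loss $\ell:W\times Z\to[0,1]$ and a family of distributions $\mathcal D\subseteq\Delta(Z)$. Write
$$\varphi(D)=\mathbb E_{z\sim D}\,\varphi(z),\qquad L_D(w)=\mathbb E_{z\sim D}\,\ell(w,z),\qquad \mathrm{OPT}_D=\min_{w\in W}L_D(w).$$
For a mixture $h\in\Delta(W)$, let $L_D(h)=\mathbb E_{w\sim h}L_D(w)$. A decision or mixture is *$\alpha$-optimal* for $D$ if its risk is at most $\mathrm{OPT}_D+\alpha$.

A *query* is a function $\varphi:Z\to[-1,1]$. A *$\tau$-oracle* for $D$ is any map that assigns to each query $\varphi$ a number within $\tau$ of $\varphi(D)$. A *$(q,\tau,\alpha)$-algorithm* makes at most $q$ adaptive queries, whatever answers it receives, and meets the following requirement for every $D\in\mathcal D$ and every $\tau$-oracle for $D$.

- A *randomized* algorithm returns an $\alpha$-optimal $w\in W$ with probability at least $2/3$.
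- A *deterministic* algorithm always returns an $\alpha$-optimal $h\in\Delta(W)$.

Mixtures must be allowed in the second case (Example 3), although convex losses do not need them (Example 1). We ask:

> *Can every randomized SQ algorithm for stochastic optimization be made deterministic at polynomial cost?*

Feldman (2017) characterized deterministic and randomized SQ complexity by two different statistical dimensions. Passing between them by a covering argument costs a factor $\log|\mathcal D|$, which gives nothing for distribution-free problems. Both of his upper bounds also carry the KL radius of $\mathcal D$, which is $\log|Z|$ when $\mathcal D=\Delta(Z)$, and he leaves open when this overhead can be avoided. Chen and Rakhlin (2025) extend his characterization using the decision-estimation coefficient. In that framework, Foster et al. (2022) and Chen et al. (2024) show that for convex model classes the estimation overhead can be charged to the decision set or to its fractional covering number. Their algorithms are randomized.

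Hanneke and Wang (2026) prove that a convex function class with positive maximin volume admits a finite list of mixtures, one of which is nearly optimal for each function. Querying every member of that list gives a derandomization that does not depend on $Z$. However, it has excess risk $O(\sqrt\alpha)$ and uses a number of queries doubly exponential in $q$.

We show that a cubic number of queries suffices, at essentially the same tolerance.

**Theorem 1 (Derandomization).** *Let $\mathcal D$ be closed and convex. If there is a randomized $(q,\tau,\alpha)$-algorithm, then there is a deterministic $(q',\,\tau/200,\,2\alpha+6\tau)$-algorithm with*
$$q'=O\!\left(\frac{q^3\log^3(1/\tau)}{\tau^4}\right).$$

An algorithm for tolerance $\tau$ also works at every smaller tolerance, so the term $6\tau$ can be reduced at polynomial cost. The factor $2$ cannot be reduced (Theorem 14), and the exponent of $q$ cannot be lowered below $2$ (Theorem 15). The theorem parallels the cubic relation of Nisan (1991) between deterministic and randomized decision trees for total functions, with convexity in the role of totality.

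Our strategy is to eliminate decisions in rounds. Each round produces a candidate mixture and, for each decision $w$, a query $g_w$ whose mean is large whenever $w$ clearly beats the candidate. A fixed-point argument ensures that a definite fraction of these means are small, so the corresponding decisions can be discarded. The obstacle is that there are too many queries $g_w$ to ask. We overcome it by using the following structure.

**Definition 2 (Width).** A family of functions $(g_w)_{w\in W}$ on $Z$ has *width* $K\ge1$ if there are a random variable $\omega$, queries $\varphi_\omega$ and coefficients $a_w(\omega)$ such that, for all $w$ and $z$,
$$g_w(z)=\mathbb E_\omega[a_w(\omega)\varphi_\omega(z)],\qquad |a_w(\omega)|\le K,\qquad \mathbb E_\omega|a_w(\omega)|\le1 .$$

Such functions are bounded by $1$. A convex combination of families of width $K$ has width $K$, because the choice of family can be included in $\omega$. Small width permits deterministic estimation, with no union bound over data points or distributions.

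**Theorem 3.** *Let $(g_w)$ have width $K$, and let $\nu\in\Delta(W)$, $\xi\in(0,1)$ and $\beta\in(0,e^{-2}]$. There are $\lceil18K\xi^{-2}\log(1/\beta)\rceil$ fixed queries with the following property. For every $D\in\Delta(Z)$, any answers to them of tolerance $\xi$ determine estimates $\hat g_w$ such that*
$$\nu\{w:|\hat g_w-g_w(D)|>9\xi\}\le\beta .$$

Section 2 gives examples. Section 3 derandomizes at a cost polynomial in $\log|Z|$, and Section 4 removes the dependence on $Z$. Section 5 proves lower bounds, and Section 6 lists open problems.

We take $Z$ and $W$ to be finite but arbitrarily large, with $\mathcal D$ nonempty, $q\ge1$ and $\tau\in(0,1/2]$. Logarithms are natural, and randomized algorithms depend measurably on their coins. All bounds concern queries and tolerance, and we make no claim about running time.

## 2. Examples

The first two examples are applications of Theorem 1. The last two explain its hypotheses.

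**Example 1 (Convex losses).** Suppose decisions range over a convex set and each $\ell(\cdot,z)$ is convex. Choose a finite subset $W$ whose loss vectors are $\tau$-dense in the supremum norm. Round the randomized algorithm's output to $W$, apply Theorem 1, and replace the resulting mixture by its mean. By Jensen's inequality, this deterministically finds a single decision with excess risk at most $2\alpha+9\tau$.

**Example 2 (Proper agnostic learning).** Let $Z=X\times Y$, let $W$ be a hypothesis class, and let $\mathcal D=\Delta(Z)$. Theorem 1 applies to every proper agnostic SQ learner, for any label set and any bounded loss. The deterministic learner outputs a mixture of hypotheses from the class.

**Example 3 (Mixtures are needed).** Let $\alpha\in(0,1)$ and $W=[n]$. Let $Z$ consist of the subsets of $W$ of size at most $\alpha n/3$, with $\ell(w,z)=\mathbf 1\{w\in z\}$ and $\mathcal D=\Delta(Z)$. By Markov's inequality, a uniformly random decision is $\alpha$-optimal with probability at least $2/3$.

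Now consider a deterministic algorithm that outputs a single decision. When answers are rounded toward zero to multiples of $\tau$, it has at most $(3/\tau)^q$ possible outputs. If this number is at most $\alpha n/3$, these outputs form a data point $z$. The algorithm then has excess risk $1$ on the point mass at $z$.

**Example 4 (Convexity is needed).** Let $Z=[n]\times\{\pm1\}$ and let $W$ contain all classifiers, with the zero-one loss. Let $\mathcal D$ contain the distributions labeled by a concept that is positive on exactly one point. Consider a classifier that labels each point positive independently with probability $\alpha/4$. Its error is at most $\alpha/2$ with probability at least $\alpha/8$, as in Beimel et al. (2013). Testing $\lceil16/\alpha\rceil$ such classifiers at tolerance $\alpha/4$ therefore gives error at most $\alpha$ with probability at least $2/3$. By Theorem 16, deterministic algorithms need $\Omega(\log n)$ queries of constant tolerance to reach error $1/3$.

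## 3. Derandomization on small domains

In this section $\mathcal D$ need not be convex, and we allow the cost to depend on $\log|Z|$. We use a variant of the randomized covers of Feldman (2017).

**Definition 4 (Test).** An *$(\alpha,\tau)$-test of size $d$ at $Q\in\Delta(Z)$* is a random tuple $(\varphi_1,\dots,\varphi_d,w)$ of queries and a decision with the following property. For every $D\in\mathcal D$, with probability at least $2/3$, either $w$ is $\alpha$-optimal for $D$ or $|\varphi_k(D)-\varphi_k(Q)|>\tau$ for some $k$.

**Lemma 5.** *A randomized $(q,\tau,\alpha)$-algorithm gives an $(\alpha,\tau)$-test of size $q$ at every $Q\in\Delta(Z)$.*

**Proof.** Run the algorithm, answering each query $\varphi$ with $\varphi(Q)$. Record its queries, padded with zero functions, and its output.

Given $D\in\mathcal D$, consider the $\tau$-oracle that returns $\varphi(Q)$ if $|\varphi(D)-\varphi(Q)|\le\tau$ and returns $\varphi(D)$ otherwise. If the test fails for $D$, then the execution against this oracle with the same coins is identical to the recorded one, and its output is not $\alpha$-optimal. This has probability at most $1/3$. ∎

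**Lemma 6.** *An $(\alpha,\tau)$-test of size $d$ at $Q$ gives a mixture $h$ and a random list of $d'=(d+1)\lceil\log(1/\tau)\rceil$ queries such that, for every $D\in\mathcal D$,*
$$L_D(h)\le \mathrm{OPT}_D+\alpha+3\tau+\mathbb P\Big(\max_{k\le d'}|\varphi_k(D)-\varphi_k(Q)|>\tau\Big).\tag{1}$$

**Proof.** Draw $j=\lceil\log(1/\tau)\rceil$ independent copies of the test, with decisions $w_1,\dots,w_j$. List all their queries together with the functions $\ell(w_i,\cdot)$. Let $\hat w$ minimize $L_Q$ among $w_1,\dots,w_j$, and let $h$ be the law of $\hat w$.

All copies fail with probability at most $3^{-j}\le\tau$. Suppose some copy succeeds and no listed query has a gap above $\tau$. Then some $w_i$ is $\alpha$-optimal, and
$$L_D(\hat w)\le L_Q(\hat w)+\tau\le L_Q(w_i)+\tau\le\mathrm{OPT}_D+\alpha+2\tau .$$
In all other cases the risk is at most $1$. Taking expectations gives (1). ∎

We now combine sampling, as in Newman (1991), with the multiplicative weights argument of Feldman (2017).

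**Theorem 7.** *For any $\mathcal D$, a randomized $(q,\tau,\alpha)$-algorithm gives a deterministic $(q',\tau',\alpha+4\tau)$-algorithm with $q'\le\mathrm{poly}(q,1/\tau,\log(2|Z|))$ and $1/\tau'\le\mathrm{poly}(q,1/\tau)$.*

**Proof.** Fix $Q\in\Delta(Z)$. Take the mixture $h_Q$ and the random list given by Lemmas 5 and 6. Let $\varphi$ be a uniformly chosen member of the list, and put $\rho^2=\tau^3/(2d')$. If $h_Q$ is not $(\alpha+4\tau)$-optimal for $D\in\mathcal D$, then (1) gives
$$\mathbb E(\varphi(D)-\varphi(Q))^2\ge2\rho^2 .$$

By Hoeffding's inequality and a union bound, there are $N=O(\rho^{-4}\log(2|Z|))$ queries $\psi_i$ with
$$\Big|\frac1N\sum_i\psi_i(z)\psi_i(z')-\mathbb E\,\varphi(z)\varphi(z')\Big|\le\frac{\rho^2}4\qquad\text{for all }z,z' .$$
Since $\|D-Q\|_1\le2$, the two quadratic forms differ by at most $\rho^2$ at $D-Q$. So for every such $D$, some $\psi_i$ has $|\psi_i(D)-\psi_i(Q)|\ge\rho$.

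The algorithm starts with $Q$ uniform and asks these queries at tolerance $\theta=\rho/4$. If every answer is within $\rho/2$ of the corresponding $\psi_i(Q)$, it returns $h_Q$, which is then $(\alpha+4\tau)$-optimal.

Otherwise it has found $\psi\in\{\pm\psi_i\}$ with $\psi(D)-\psi(Q)\ge\theta$. It replaces $Q$ by $Q'\propto Qe^{\theta\psi}$ and repeats. Hoeffding's lemma gives
$$\mathrm{KL}(D\|Q')-\mathrm{KL}(D\|Q)\le-\theta(\psi(D)-\psi(Q))+\theta^2/2\le-\theta^2/2 .$$
The initial divergence is at most $\log|Z|$, so there are at most $2\theta^{-2}\log|Z|$ updates. ∎

## 4. Derandomization on general domains

The proof of Theorem 7 uses $|Z|$ twice, in the union bound and in the potential function. We now assume that $\mathcal D$ is closed and convex and remove both uses. Two parameters govern the result.

**Definition 8.** The *statistical dimension* $d_{\alpha,\tau}$ is the least $d$ such that there is an $(\alpha,\tau)$-test of size $d$ at every $Q\in\mathcal D$. The *maximin volume* is
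$$\gamma_\alpha=\max_{p\in\Delta(W)}\ \min_{D\in\mathcal D}\ p\{w:w\text{ is }\alpha\text{-optimal for }D\}.$$

The second parameter is the generalized maximin volume of Hanneke and Wang (2025) for the risk functions. Its reciprocal is the fractional covering number of Chen et al. (2024).

We first construct the queries that certify progress.

**Lemma 9.** *Let $K=(d_{\alpha,\tau}+1)\lceil\log(1/\tau)\rceil\lceil1/\tau\rceil$. For every $\nu\in\Delta(W)$ there are $Q\in\mathcal D$, a mixture $h$ and a family $(g_w)$ of width $K$ such that, for all $D\in\mathcal D$:*

*(i) if $L_D(h)>L_D(w)+\alpha+5\tau$, then $g_w(D)-g_w(Q)\ge\tau/5$;*

*(ii) $\mathbb E_{w\sim\nu}[g_w(D)-g_w(Q)]\le0$.*

**Proof.** We will use the following device twice. Given $\zeta>0$, cover the compact set $\mathcal D$ by finitely many open $\ell_1$-balls of radius $\zeta$, with centers $Q_i\in\mathcal D$. Define probability weights $\lambda_i(Q)\propto(\zeta-\|Q-Q_i\|_1)_+$. These *$\zeta$-weights* are continuous in $Q\in\mathcal D$, and $\lambda_i(Q)$ vanishes unless $\|Q-Q_i\|_1<\zeta$.

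*Step 1: a continuous candidate.* Take $(\tau/2)$-weights and apply Lemma 6 at each center $Q_i$, obtaining a mixture $h_i$ and a random list. Put $h_Q=\sum_i\lambda_i(Q)h_i$, which is continuous in $Q$. To draw a list for $Q$, draw $i\sim\lambda(Q)$ and then draw the list for $Q_i$.

A query with gap above $\tau$ relative to $Q_i$ has gap above $\tau/2$ relative to $Q$. Averaging (1) therefore gives, for all $D\in\mathcal D$,
$$L_D(h_Q)\le\mathrm{OPT}_D+\alpha+3\tau+\mathbb P\Big(\max_k|\varphi_k(D)-\varphi_k(Q)|>\tau/2\Big).\tag{2}$$

*Step 2: one query for each decision.* Fix $Q\in\mathcal D$. Concatenate $\lceil1/\tau\rceil$ independent lists for $Q$ into a batch $(\varphi_{r,1},\dots,\varphi_{r,K})$, where $r$ denotes the randomness. For $w\in W$, let
$$B_w=\{D\in\mathcal D:L_D(h_Q)>L_D(w)+\alpha+4\tau\}.$$
This set is convex because $\mathcal D$ is convex.

For $D\in B_w$, the probability in (2) exceeds $\tau$. Hence the batch contains a query with gap above $\tau/2$ with probability at least $1-1/e>1/2$, and
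$$\mathbb E_r\max_{k\le K}|\varphi_{r,k}(D)-\varphi_{r,k}(Q)|\ge\tau/4 .$$
The affine map $D\mapsto(\varphi_{r,k}(D)-\varphi_{r,k}(Q))_{r,k}$ thus sends $B_w$ to a convex subset of $L_1(\ell_\infty^K)$ that misses the open ball of radius $\tau/4$. The dual of this space is $L_\infty(\ell_1^K)$. By the Hahn–Banach theorem, there are coefficients $u_{w,k}(r)$ with $\sum_k|u_{w,k}(r)|\le1$ such that
$$f^Q_w:=\mathbb E_r\sum_ku_{w,k}(r)\varphi_{r,k}\quad\text{satisfies}\quad f_w^Q(D)-f_w^Q(Q)\ge\tau/4\quad\text{for all }D\in B_w.\tag{3}$$
If $B_w$ is empty, take all coefficients to be zero. The family $(f_w^Q)_w$ has width $K$: let $\omega=(r,k)$ with $k$ uniform in $[K]$, and let $a_w(\omega)=Ku_{w,k}(r)$.

*Step 3: choosing $Q$.* By uniform continuity, choose $\zeta\le\tau/20$ so that $\|Q-Q'\|_1<\zeta$ implies $\|h_Q-h_{Q'}\|_1\le\tau$. Take $\zeta$-weights $\lambda'_i$ with centers $Q'_i$, and define
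$$g_w^Q=\sum_i\lambda_i'(Q)f_w^{Q_i'},\qquad F(Q)=\mathbb E_{w\sim\nu}\,g_w^Q\in\mathbb R^Z .$$
The map $F$ is continuous. By Lemma 19, some $Q\in\mathcal D$ satisfies $\langle F(Q),D-Q\rangle\le0$ for all $D\in\mathcal D$. Set $h=h_Q$ and $g_w=g_w^Q$. This family has width $K$ and satisfies (ii).

For (i), suppose $L_D(h)>L_D(w)+\alpha+5\tau$. For every $i$ with $\lambda_i'(Q)>0$, the choice of $\zeta$ gives $L_D(h_{Q_i'})>L_D(w)+\alpha+4\tau$. By (3) and $|f_w^{Q_i'}|\le1$,
$$f_w^{Q_i'}(D)-f_w^{Q_i'}(Q)\ge\tau/4-\zeta\ge\tau/5 .$$
Averaging over $i$ proves (i). ∎

Next we estimate the means $g_w(D)$. We cannot simply ask a sample of the queries $\varphi_\omega$, because on a large domain a fixed sample can be unrepresentative at some point $z$. Instead we sample only the *coefficients*, and then fit new queries to them separately at each $z$. The sampling takes place in the dual, as in the approximation of zonoids by zonotopes (Bourgain et al., 1989).

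**Proof of Theorem 3.** We may restrict $W$ to the support of $\nu$. Put $s=\log(1/\beta)\ge2$ and $N=\lceil18Ks/\xi^2\rceil$. Write $\|\cdot\|_s$ for the $L_s(\nu)$ norm of a function of $w$, and let $V$ be the unit ball of the dual norm. For $v\in V$, define
$$b_v(\omega)=\mathbb E_{w\sim\nu}[v(w)a_w(\omega)].$$
Draw $\omega_1,\dots,\omega_N$ independently, and set
$$\Gamma_1=\sup_{v\in V}\Big(\mathbb E_\omega|b_v(\omega)|-\frac1N\sum_i|b_v(\omega_i)|\Big),\qquad
\Gamma_2=\Big\|\frac1N\sum_i|a_w(\omega_i)|-\mathbb E_\omega|a_w(\omega)|\Big\|_s .$$
Both quantities are nonnegative. Let $\sigma_i$ be independent uniform signs. Lemma 18 and duality give
$$\mathbb E\,\Gamma_1\le2\,\mathbb E\sup_{v\in V}\frac1N\sum_i\sigma_ib_v(\omega_i)=2\,\mathbb E\Big\|\frac1N\sum_i\sigma_ia_w(\omega_i)\Big\|_s .$$

For fixed $w$, the variables $\sigma_ia_w(\omega_i)$ are centered and bounded by $K$. Their variance is at most $K\,\mathbb E|a_w|\le K$. The same three facts hold for $|a_w(\omega_i)|-\mathbb E|a_w|$. By Jensen's inequality and Lemma 17,
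$$\mathbb E[\Gamma_1+\Gamma_2]\le3\sqrt{2sK/N}\le\xi .$$
Fix a sample with $\Gamma_1+\Gamma_2\le\xi$, and put $c_{w,i}=a_w(\omega_i)/N$.

Now fix $z\in Z$. The minimax theorem gives
$$\begin{aligned}
\min_{y\in[-1,1]^N}\Big\|g_w(z)-\sum_ic_{w,i}y_i\Big\|_s
&=\max_{v\in V}\ \min_{y\in[-1,1]^N}\Big(\mathbb E_\omega[b_v(\omega)\varphi_\omega(z)]-\frac1N\sum_ib_v(\omega_i)y_i\Big)\\
&\le\Gamma_1\le\xi .
\end{aligned}$$
Let $(\psi_1(z),\dots,\psi_N(z))$ be a minimizer. Doing this for each $z$ defines $N$ queries. By convexity of the norm,
$$\Big\|g_w(D)-\sum_ic_{w,i}\psi_i(D)\Big\|_s\le\xi\qquad\text{for every }D\in\Delta(Z).$$

Given answers $y_i$ within $\xi$ of $\psi_i(D)$, set $\hat g_w=\sum_ic_{w,i}y_i$. Since $\big\|\sum_i|c_{w,i}|\big\|_s\le1+\Gamma_2\le2$, we obtain $\|\hat g_w-g_w(D)\|_s\le3\xi$. By Markov's inequality, the error exceeds $9\xi$ with $\nu$-probability at most $3^{-s}\le\beta$. ∎

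The algorithm below repeatedly conditions a distribution that attains the maximin volume. Hanneke and Wang (2026) also use conditionals of such a distribution, to build their finite covers. Here the oracle's answers select a single chain of conditioning events.

> **Algorithm 1: Deterministic elimination**
>
> **Input:** parameters $\alpha,\tau$.
>
> 1. Let $p$ attain $\gamma=\gamma_\alpha$. Set $\xi=\tau/200$, $\beta=\tau\gamma/250$, $R=\lceil(50/\tau)\log(2/\gamma)\rceil$ and $U_1=\operatorname{supp}p$.
> 2. For $t=1,\dots,R$, as long as $p(U_t)>\gamma/2$:
>    - Apply Lemma 9 to $\nu_t=p(\cdot\mid U_t)$, obtaining $Q_t$, $h_t$ and $(g_{t,w})$.
>    - Ask the queries of Theorem 3 for $(g_{t,w}),\nu_t,\xi,\beta$, obtaining estimates $\hat g_{t,w}$.
>    - Set $U_{t+1}=\{w\in U_t:\hat g_{t,w}-g_{t,w}(Q_t)>\tau/10\}$.
> 3. Query the risk of each $h_t$ at tolerance $\xi$. Return the one with the smallest answer.

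**Theorem 10 (Sufficiency).** *Algorithm 1 is a deterministic $(q',\,\tau/200,\,2\alpha+6\tau)$-algorithm with*
$$q'=O\!\left(\frac{(d_{\alpha,\tau}+1)\log(1/\tau)}{\tau^4}\,\log^2\frac1{\tau\gamma_\alpha}\right).$$

**Proof.** Fix $D\in\mathcal D$ and any sequence of answers of tolerance $\xi$. Write $X_{t,w}=g_{t,w}(D)-g_{t,w}(Q_t)$. Let $E_t\subseteq U_t$ contain the decisions whose estimate in round $t$ has error above $\tau/20$. Since $9\xi\le\tau/20$, Theorem 3 gives $\nu_t(E_t)\le\beta$.

We first show that every round makes progress. Let $\pi=\nu_t\{w:X_{t,w}\le\tau/20\}$. Since $X_{t,w}\ge-2$, Lemma 9(ii) gives
$$0\ge-2\pi+(1-\pi)\tau/20,$$
so $\pi\ge\tau/41$. Every decision counted by $\pi$ that lies outside $E_t$ is eliminated. Hence the round eliminates $\nu_t$-mass at least $\tau/41-\tau/250\ge\tau/50$.

It follows that $p(U_t)\le(1-\tau/50)^{t-1}$, so the decisions that survive the loop have $p$-mass at most $\gamma/2$. Moreover,
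$$\sum_tp(E_t)\le\beta\sum_tp(U_t)\le\frac{50\beta}{\tau}=\frac\gamma5 .$$

The $\alpha$-optimal decisions have $p$-mass at least $\gamma>\gamma/2+\gamma/5$. So some $\alpha$-optimal $w$ is eliminated in a round $t$ with $w\notin E_t$. For this decision, $X_{t,w}\le\tau/10+\tau/20<\tau/5$. Lemma 9(i) then yields
$$L_D(h_t)\le L_D(w)+\alpha+5\tau\le\mathrm{OPT}_D+2\alpha+5\tau .$$
The final selection adds at most $2\xi\le\tau$.

The number of queries is at most $R\big(\lceil18K\xi^{-2}\log(1/\beta)\rceil+1\big)$, with $K$ as in Lemma 9. This is the stated bound. ∎

Both parameters are also lower bounds, even for randomized algorithms. For the volume we use the random-feedback coupling of Hanneke and Wang (2025, 2026).

**Theorem 11 (Necessity).** *If there is a randomized $(q,\tau,\alpha)$-algorithm, then $d_{\alpha,\tau}\le q$ and $\gamma_\alpha\ge\frac23(\tau/3)^q$.*

**Proof.** The first claim follows from Lemma 5. For the second, let $G$ be the set of multiples of $\tau$ in $[-1,1]$, so $|G|\le3/\tau$. Let $p$ be the law of the output when every query receives an independent uniform answer from $G$.

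Fix $D\in\mathcal D$ and consider the $\tau$-oracle that rounds $\varphi(D)$ toward zero to $G$. Conditional on the algorithm's coins, the uniform answers reproduce the execution against this oracle with probability at least $|G|^{-q}$. That execution succeeds with probability at least $2/3$ over the coins. Hence $p$ gives mass at least $\frac23|G|^{-q}$ to the $\alpha$-optimal decisions. ∎

**Quantitative bound.** Theorem 11 gives $d_{\alpha,\tau}\le q$ and $\log\frac1{\tau\gamma_\alpha}=O(q\log(1/\tau))$. Substituting these into Theorem 10 proves Theorem 1.

We also obtain a characterization in which the KL radius does not appear.

**Corollary 12 (Characterization of polynomial query complexity).** *Consider stochastic optimization problems indexed by $n$, each with a closed convex family of distributions. Let "polynomial" mean polynomial in $n$ and $1/\alpha$. The three conditions below, each required for all $n$ and all $\alpha\in(0,1)$, are equivalent:*

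- *there is a randomized $(q,\tau,\alpha)$-algorithm with $q$ and $1/\tau$ polynomial;*
- *there is a deterministic $(q,\tau,\alpha)$-algorithm with $q$ and $1/\tau$ polynomial;*
- *there is a $\tau$ for which $1/\tau$, $d_{\alpha,\tau}$ and $\log(1/\gamma_\alpha)$ are polynomial.*

**Proof.** The first condition implies the third by Theorem 11. A test remains a test when $\tau$ decreases. So the third implies the second by Theorem 10, applied at accuracy $\alpha/3$ with tolerance at most $\alpha/18$. Finally, a draw from an $(\alpha/3)$-optimal mixture is $\alpha$-optimal with probability at least $2/3$, so the second implies the first. ∎

## 5. Limits of derandomization

Our lower bounds adapt the fooling argument for the equality problem in communication complexity. Let $Z=X\times\{\pm1\}$. For distinct $a,b\in X$, let $D_{a,b}$ be uniform on $\{(a,+1),(b,-1)\}$.

**Lemma 13.** *Fix a deterministic algorithm with $q$ queries. The set $X$ can be partitioned into at most $(3/\tau)^{2q}$ classes, each with an associated output, such that the following holds. For any distinct $a,b$ in one class, some $\tau$-oracle for $D_{a,b}$ makes the algorithm return the output of that class.*

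**Proof.** Let $[\cdot]$ denote rounding toward zero to a multiple of $\tau$. For $x\in X$, run the algorithm and answer each query $\varphi$ with
$$\tfrac12\big([\varphi(x,+1)]+[\varphi(x,-1)]\big).$$
Classify $x$ by the sequence of pairs $([\varphi(x,+1)],[\varphi(x,-1)])$ that occurs. There are at most $(3/\tau)^{2q}$ such sequences, and each determines the execution. If $a$ and $b$ share a sequence, the $\tau$-oracle $\varphi\mapsto\frac12([\varphi(a,+1)]+[\varphi(b,-1)])$ for $D_{a,b}$ produces that same execution. ∎

**Theorem 14 (The factor two is optimal).** *For every $n\ge2$ there is a problem with $|Z|=2n$ and $\mathcal D=\Delta(Z)$ such that, for every $\tau$:*

- *there is a randomized $(4,\tau,\frac14+2\tau)$-algorithm;*
- *every deterministic $(q,\tau,\alpha)$-algorithm with $\alpha<\frac12$ has $q\ge\frac{\log n}{2\log(3/\tau)}$.*

**Proof.** Let $X=[n]$. There are two kinds of decisions. A labeling $f:X\to\{\pm1\}$ has loss $1/4$ on $(x,y)$ if $f(x)=y$, and loss $3/4$ otherwise. An ordered pair $(a,b)$ of distinct points has loss $0$ on $(a,+1)$ and $(b,-1)$, and loss $1$ elsewhere.

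The randomized algorithm draws independent uniform labelings $f_1,f_2$, queries the risks of $\pm f_1,\pm f_2$, and returns the one with the smallest answer. Let $(a,b)$ maximize $M=D\{(a,+1),(b,-1)\}$. One of the four labelings always has risk at most $1/2$. With probability $3/4$, one of them labels $a$ positive and $b$ negative, and so has risk at most $3/4-M/2$.

If $\mathrm{OPT}_D\ge1/4$, the first bound gives excess risk at most $1/4$. Otherwise $\mathrm{OPT}_D=1-M$, and the second bound gives excess risk at most $M/2-1/4\le1/4$. The selection adds at most $2\tau$.

Now suppose a deterministic algorithm has $(3/\tau)^{2q}<n$. By Lemma 13, it can be made to return the same mixture $h$ on $D_{a,b}$ and $D_{b,a}$ for some $a\ne b$. Both distributions have optimal risk $0$. Their average is uniform on $\{a,b\}\times\{\pm1\}$, where every decision has risk at least $1/2$. So $h$ has excess risk at least $1/2$ on one of them. ∎

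The next problem is a linear optimization analogue of the list non-equality function of Mehlhorn and Schmidt (1982).

**Theorem 15 (A nearly quadratic gap).** *For every $k\ge2$ there is a problem with $\mathcal D=\Delta(Z)$ such that, for every $\tau$:*

- *there is a randomized $(O(k\tau^{-2}\log k),\,\tau,\,3\tau)$-algorithm;*
- *every deterministic $(q,\tau,\alpha)$-algorithm with $\alpha<\frac18$ has $q\ge\frac{k^2}{16\log(3/\tau)}$.*

**Proof.** Let $X=\{\pm1\}^{k\times k}$ and $W=[k]\times\{\pm1\}^k$. Writing $x_i$ for the $i$th row of $x$, define
$$\ell\big((i,u),(x,y)\big)=\frac12-\frac{y\langle u,x_i\rangle}{2k}.$$
Put $\mu=\mathbb E_D[yx]$ and $m_i=\|\mu_i\|_1/k$. Then $\mathrm{OPT}_D=(1-\max_im_i)/2$.

The randomized algorithm samples $\lceil\log(6k)/(2\tau^2)\rceil$ columns and queries $yx_{ij}$ for every row $i$ and every sampled column $j$. By Hoeffding's inequality, with probability at least $2/3$ the averages of the absolute answers estimate every $m_i$ within $2\tau$. The algorithm selects the row with the largest estimate, queries all its entries, and takes $u$ to be the signs of the answers. Then
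$$\langle u,\mu_i\rangle/k\ge m_i-2\tau\ge\max_{i'}m_{i'}-6\tau,$$
so the excess risk is at most $3\tau$.

For the lower bound, a Hamming ball of radius $k^2/4$ contains at most an $e^{-k^2/8}$ fraction of $X$. So greedy selection gives at least $e^{k^2/8}$ points at pairwise distance at least $k^2/4$. If $(3/\tau)^{2q}<e^{k^2/8}$, two of these points, $a$ and $b$, share a class in Lemma 13.

Both $D_{a,b}$ and $D_{b,a}$ have $\max_im_i\ge1/4$, and hence optimal risk at most $3/8$. The risks of any mixture under the two distributions sum to $1$. The common output therefore has excess risk at least $1/8$ on one of them. ∎

**Remarks on the role of convexity in Theorem 1.** Improper PAC learning of a class $C\subseteq\{\pm1\}^X$ fits our setting, with $W$ the set of all classifiers and $\mathcal D$ the distributions labeled by a member of $C$. This family is generally not convex, and the dependence on the domain in Theorem 7 is then necessary for *every* class. We assume that any two points of $X$ receive different labels from some concept, which can be arranged by merging points.

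**Theorem 16.** *Every deterministic SQ algorithm that PAC learns $C$ to error $1/3$ with $q$ queries of tolerance $\tau$ has*
$$q\ge\frac{\log(|X|/4)}{2\log(3/\tau)} .$$

**Proof.** Fix a class of Lemma 13. Let $h(x)$ be the probability that its output mixture labels $x$ positive. For distinct $a,b$ in the class, at least one of $D_{a,b}$ and $D_{b,a}$ is labeled by a concept, say $D_{a,b}$. Then $\frac12(1-h(a)+h(b))\le\frac13$, so $|h(a)-h(b)|\ge\frac13$. Since $h$ takes values in $[0,1]$, each class has at most four points. ∎

By Theorems 7 and 16, a sequence of concept classes has deterministic learners with polynomial $q$ and $1/\tau$ exactly when it has such randomized learners and $\log|X|$ is polynomial.

## 6. Conclusion and Open Problems

For stochastic optimization over a convex family of distributions, deterministic and randomized SQ algorithms are polynomially equivalent, whatever the sizes of the domain and the decision set. Up to polynomial changes in the resources, the largest benefit of randomness is a factor of two in excess risk. Both kinds of algorithm are governed by the statistical dimension and the maximin volume. In improper PAC learning, randomness instead removes an otherwise unavoidable dependence on $\log|X|$.

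Two questions remain.

- At constant tolerance, the optimal exponent of $q$ in Theorem 1 lies between $2$ and $3$. What is its value?
- Algorithm 1 computes a Brouwer fixed point in $\Delta(Z)$ and fits its queries pointwise on $Z$. For which losses can the derandomization be carried out in polynomial time?

## Appendix A. Auxiliary Lemmas

**Lemma 17 (Moment bound).** *Let $Y_1,\dots,Y_N$ be independent and centered, with $|Y_i|\le K$ and $\mathbb EY_i^2\le K$. If $s\ge2$ and $N\ge sK$, then*
$$\Big(\mathbb E\Big|\frac1N\sum_iY_i\Big|^s\Big)^{1/s}\le\sqrt{\frac{2sK}N}.$$

**Proof.** Put $S=\sum_iY_i$ and $\lambda=\sqrt{s/(NK)}\le1/K$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm\lambda S}\le e^{N\lambda^2K}=e^s$. Also
$$|S|^s\le\Big(\frac{s}{e\lambda}\Big)^s\big(e^{\lambda S}+e^{-\lambda S}\big).$$
Hence $(\mathbb E|S|^s)^{1/s}\le2^{1/s}s/\lambda\le\sqrt{2sNK}$. ∎

**Lemma 18 (Symmetrization and contraction; Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).** *Let $(b_v)_{v\in V}$ be uniformly bounded measurable functions that depend continuously on $v$ in a compact subset $V$ of a Euclidean space. For i.i.d. $\omega_1,\dots,\omega_N$ and independent uniform signs $\sigma_i$,*
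$$\mathbb E\sup_{v\in V}\Big(\mathbb E_\omega|b_v(\omega)|-\frac1N\sum_i|b_v(\omega_i)|\Big)\le2\,\mathbb E\sup_{v\in V}\frac1N\sum_i\sigma_ib_v(\omega_i).$$

**Lemma 19 (Hartman–Stampacchia).** *Let $\mathcal D\subseteq\mathbb R^Z$ be nonempty, compact and convex, and let $F:\mathcal D\to\mathbb R^Z$ be continuous. Then some $Q\in\mathcal D$ satisfies $\langle F(Q),D-Q\rangle\le0$ for every $D\in\mathcal D$.*

**Proof.** Let $P$ be the Euclidean projection onto $\mathcal D$. By Brouwer's theorem, the map $Q\mapsto P(Q+F(Q))$ has a fixed point. At that point, the optimality condition for the projection is the stated inequality. ∎
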